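# The Order of Growth of the Number of Gene Finding Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hidden Markov model with fixed parameters assigns a most likely hidden sequence to each observed sequence of length $n$. This assignment is its inference function. Dhanjee and Lin counted the generic inference functions of the binary Neyman model and asked about the unrestricted binary model. We find the order of growth of this count for the homogeneous model with any fixed numbers $k\geqslant2$ of hidden states and $l\geqslant2$ of observed letters. As in their work, the initial distribution is uniform and the rows of the parameter matrices need not sum to one. The count is $\Theta(n^{l(l+2)})$ for $k=2$. For $k\geqslant3$ it is $\Theta(n^{d(D-1)})$, where $d=(k-1)(k+l+1)$ and $D=(k-1)(k+l-1)$. We also find the order for every model given by rational linear constraints on the log-parameters that contains the $k$-state Neyman model, assuming symmetric transitions when $k=3$.

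## 1 Gene-finding with Hidden Markov Models

A eukaryotic gene is made of exons, which are kept in the mature RNA, and introns, which are removed. Sequencing reveals the nucleotides but not this division, so the division has to be predicted.

A hidden Markov model does this with two matrices. The $k\times k$ matrix $S$ weighs the passage from one hidden label to the next, and the $k\times l$ matrix $T$ weighs the emission of a letter by a label. For DNA we have $l=4$. We may take $k=2$ for exons and introns, or $k=3$ to include intergenic regions. With a uniform initial distribution, a labelling $\sigma$ of a sequence $\tau$ of length $n$ has weight proportional to

$$T_{\sigma_1\tau_1}S_{\sigma_1\sigma_2}T_{\sigma_2\tau_2}\cdots S_{\sigma_{n-1}\sigma_n}T_{\sigma_n\tau_n}.$$

**Definition.** *The gene-finding function of $(S,T)$ sends each DNA sequence of length $n$ to a labelling of largest weight, with ties settled by a fixed order on labellings.*

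Pachter and Sturmfels [5, Section 4] asked for accurate upper and lower bounds on the number of these functions as $n$ grows. We count them as in [1], [2] and [4]: the entries of $S$ and $T$ are generic positive numbers, and no condition is placed on row sums. In this setting we give bounds that match up to a constant factor, for all $k,l\geqslant2$. There are $\Theta(n^{24})$ gene-finding functions with two labels and $\Theta(n^{176})$ with three. The unrestricted binary model has $\Theta(n^8)$ inference functions.

Section 2 recalls the geometry of inference functions and the known bounds. Section 3 proves a series of lemmas leading to the main result, Theorem 3.9. Section 4 compares it with earlier work and lists what remains open.

## 2 Inference Functions and Earlier Bounds

Let $\Sigma=\{0,\ldots,k-1\}$ and $\Sigma'=\{0,\ldots,l-1\}$, with $k,l\geqslant2$. Put $s_{ij}=\log S_{ij}$ and $t_{ix}=\log T_{ix}$, so that $w=(s,t)$ ranges over $W=\mathbb R^{k^2+kl}$. The *score* of $\sigma\in\Sigma^n$ for the observation $\tau\in\Sigma'^n$ is

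$$f_{\sigma,\tau}(w)=\sum_{j=1}^{n-1}s_{\sigma_j\sigma_{j+1}}+\sum_{j=1}^n t_{\sigma_j\tau_j}.$$

We call $\sigma$ *optimal* if its score is largest. A *model* is a linear subspace $L\subseteq W$ defined by rational equations. For example, the equations may require certain matrix entries to be equal.

**Definition.** *The inference function of $w\in L$ sends each $\tau$ to its first optimal $\sigma$ in a fixed order. An inference function is generic if all points of some nonempty open subset of $L$ produce it. The number of generic inference functions is $G_L(n)$.*

Call $w\in L$ *regular* if, for each $\tau$, the scores of all sequences optimal at $w$ coincide as functions on $L$. The regular points are dense and form finitely many disjoint open convex cones, called *chambers*. These are the normal cones at the vertices of the Minkowski sum, over $\tau$, of the polytopes $\operatorname{conv}\{f_{\sigma,\tau}|_L:\sigma\in\Sigma^n\}$. The inference function is constant on each chamber and differs between chambers. Hence $G_L(n)$ is the number of chambers; see [4] and [2].

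The best general bound in the literature is due to Elizalde and Woods [2].

**Theorem 2.1.** *For fixed $d$, a graphical model with $d$ parameters and coordinate polynomials of degree at most $M$ has $O(M^{d(d-1)})$ inference functions.*

They attain this order with specially built hidden Markov models that have $4d+4$ hidden states and many zero entries. Those examples do not decide the order for the usual models. Dhanjee and Lin [1] solved one usual model exactly.

**Theorem 2.2.** *For $k=l=2$ and the model $s_{00}=s_{11}$, $s_{01}=s_{10}$, $t_{00}=t_{11}$, $t_{01}=t_{10}$, we have $G_L(n)=4(n-\lceil n/4\rceil)+2$.*

They proposed the unrestricted binary model as the next case, and reported that its counts had been computed only for $n\leqslant7$.

Our upper bounds use the standard fact that $M$ hyperplanes cut $\mathbb R^r$ into $O(M^r)$ regions, and into $O(M^{r-1})$ regions if they all contain the origin.

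For lower bounds, let $U\subseteq L$ be open and convex. A linear function $v$ on $L$ is a *wall of $U$* if, at every $w\in U$ with $v(w)=0$, some $\tau\in\Sigma'^n$ has optimal sequences $\sigma,\sigma'$ with $f_{\sigma,\tau}-f_{\sigma',\tau}=v$ on $L$. We say that $v$ *separates* two points if it is positive at one and negative at the other.

**Lemma 2.3.** *If any two points of a finite set $E\subset U$ are separated by a wall of $U$, then $G_L(n)\geqslant|E|$.*

*Proof.* Move the points slightly so that they are regular, still in $U$, and still separated. The segment between any two then contains a zero of a nonzero wall, which is not a regular point. Since chambers are convex, the two points lie in different chambers. □

## 3 Homogeneous Hidden Markov Models

For $l\geqslant k$, the *Neyman model* consists of all $(s,t)$ such that $s_{ij}$ depends only on whether $i=j$, and $t_{ix}$ only on whether $i=x$. We call a model $L$ *admissible* if

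- (A) $L=W$, or
- (B) $l\geqslant k$, $L$ contains the Neyman model, and, in case $k=3$, the matrix $s$ is symmetric for every $(s,t)\in L$.

For $k=2$, case (A) is included in case (B). Throughout, $L$ is fixed and constants may depend on it.

Some parameters affect only the two ends of the hidden sequence. Let $B\subset W$ be the subspace of points of the form

$$s_{ij}=-\beta_i-\alpha_j,\qquad t_{ix}=\alpha_i+\beta_i+\gamma_x .$$

On $B$ the score telescopes:

$$f_{\sigma,\tau}=\alpha_{\sigma_1}+\beta_{\sigma_n}+\sum_j\gamma_{\tau_j}.\tag{1}$$

The differences $\alpha_0-\alpha_i$ and $\beta_0-\beta_i$ are well-defined linear functions on $B$. Let $B_0$ be their common kernel. Adding a point of $B_0$ changes no comparison between hidden sequences. Our answer is expressed in terms of

$$d=\dim L-\dim(L\cap B_0),\qquad D=\dim L-\dim(L\cap B).$$

Since $\dim B=2k+l-1$ and $\dim B_0=l+1$, the model $L=W$ has

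$$d=(k-1)(k+l+1),\qquad D=(k-1)(k+l-1).\tag{2}$$

Every admissible model has $D\geqslant2$. Indeed, $s_{00}+s_{11}-s_{01}-s_{10}$ and $t_{00}+t_{11}-t_{01}-t_{10}$ vanish on $B$ and are independent on $L$.

**Proposition 3.1.** *Every model with $D\geqslant2$ satisfies $G_L(n)=O(n^{d(D-1)})$.*

*Proof.* Choose $D$ integer vectors forming a basis of $L$ modulo $L\cap B$, and $d-D$ integer vectors forming a basis of $L\cap B$ modulo $L\cap B_0$. It suffices to count chambers in their span, with coordinates $(u,z)\in\mathbb R^D\times\mathbb R^{d-D}$. By (1),

$$f_{\sigma,\tau}-f_{\sigma',\tau}=m\cdot u+c\cdot z\tag{3}$$

for integer vectors with $|m|=O(n)$ and $|c|=O(1)$.

Suppose that $\sigma$ and $\sigma'$ are both optimal at $(u,z)$. Form $\sigma''$ from $\sigma'$ by giving it the first and last letters of $\sigma$. Then $f_{\sigma,\tau}-f_{\sigma'',\tau}$ is nonnegative at $(u,z)$, does not involve $z$, and equals $m\cdot u+O(|u|)$. Exchanging $\sigma$ and $\sigma'$ gives the opposite inequality, so

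$$m\cdot u=O(|u|).\tag{4}$$

Cut $\mathbb R^D$ by all hyperplanes through the origin with an integer normal of length at most $Kn$, where $K$ is a large constant. This produces $O(n^{D(D-1)})$ open regions. Fix one region $Q$. Let $\mathcal H$ be the set of nonzero functions (3) for which $\sigma,\sigma'$ are both optimal at some point of $Q\times\mathbb R^{d-D}$.

The cutting hyperplanes include $nu_i=ju_{i'}$ for $i\ne i'$ and all integers $|j|\leqslant n$. So after scaling to maximum norm one, any two points of $Q$ differ by at most $1/n$ in each coordinate. Fix such a scaled point $u^*$. By (4), each member of $\mathcal H$ has $m\cdot u^*=O(1)$. One coordinate of $u^*$ is $\pm1$, so the corresponding entry of $m$ has $O(1)$ possible values once the others are chosen. Thus $|\mathcal H|=O(n^{D-1})$.

Prescribing a strict sign for each member of $\mathcal H$ defines a convex set of regular points in $Q\times\mathbb R^{d-D}$. So the number of chambers meeting $Q\times\mathbb R^{d-D}$ is at most the number of sign patterns that occur there.

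Given a pattern, eliminate $z$ from its inequalities by Fourier–Motzkin elimination. There are $d-D$ steps, each using bounded integer multipliers. The result is a system of strict homogeneous inequalities in $u$ with integer coefficients of size $O(n)$. If $K$ is large enough, this system holds everywhere on $Q$ or nowhere on $Q$. Hence every pattern that occurs already occurs with $u=u^*$. There are $O(n^{(D-1)(d-D)})$ such patterns, and multiplying by the number of regions gives the bound. □

The lower bounds need two elementary tools. The first is the one-dimensional Steinitz lemma.

**Lemma 3.2.** *Real numbers of absolute value at most $A$ and with sum $T$ can be ordered so that all partial sums lie in $[\min(0,T),\max(2A,T)]$.*

*Proof.* While both negative and nonnegative numbers remain, take a nonnegative one if the current sum is below $A$, and a negative one otherwise. The sum stays in $[0,2A]$. After that it moves monotonically to $T$. □

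**Lemma 3.3.** *Let $r\geqslant1$, and let $X$ be a nonempty relatively open subset of $\{u\in\mathbb R^r:u_r=1\}$. There is an integer $C$ such that, for every positive integer $N$, some set $X_N\subseteq X$ of size $\Omega(N^{r(r-1)})$ has the following properties.*

*i. If $u\in X_N$ and $|T|\leqslant N$, then $|m\cdot u-T|\leqslant CN^{1-r}$ for some $m\in\mathbb Z^r$ with $|m|\leqslant CN$.*

*ii. If $u,u'\in X_N$ are distinct, $y\in\mathbb R^r$ and $|y\cdot u|\leqslant N$, then the linear function with coefficient vector $y+m$ separates $u$ and $u'$ for some $m\in\mathbb Z^r$ with $|m|\leqslant CN$.*

*Proof.* The case $r=1$ is trivial, so let $r\geqslant2$. Write $u=(\xi,1)$ and $m=(m',m_r)$. We may assume that $\xi$ ranges over a set of volume $V>0$ inside a translate of $[0,1]^{r-1}$. The lattice

$$\Lambda_\xi=\{(m'/N,\;N^{r-1}\,m\cdot u):m\in\mathbb Z^r\}$$

has determinant one.

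Suppose that it has a nonzero vector shorter than $\delta<1$. Then $0<|m'|<N$, and $m'\cdot\xi$ is within $\delta N^{1-r}$ of an integer. For each of the at most $(3N)^{r-1}$ choices of $m'$, this confines $\xi$ to a set of volume at most $2\delta N^{1-r}$. Fix $\delta$ so small that these sets have total volume at most $V/2$, and call the remaining points good.

For good $\xi$, Minkowski's second theorem bounds the product of the successive minima of $\Lambda_\xi$ by a constant, and each minimum is at least $\delta$. So all of them are bounded. Hence every point of $\mathbb R^r$ is within distance $\rho$ of $\Lambda_\xi$, where $\rho$ is independent of $\xi$ and $N$.

Let $X_N$ be a maximal set of good points with mutual distances greater than $3N^{-r}$. Closed balls of that radius around its points cover all good points, so $|X_N|=\Omega(N^{r(r-1)})$.

i. Take a lattice point within $\rho$ of $(0,N^{r-1}T)$.

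ii. By negating $y$, and afterwards $m$, we may assume that $y\cdot u'\leqslant y\cdot u$. Write $u'=(\xi',1)$ and $\theta=(\xi'-\xi)/|\xi'-\xi|$. Take a lattice point within $\rho$ of $(-2\rho\theta,\;2\rho-N^{r-1}y\cdot u)$. Then

$$0<(y+m)\cdot u\leqslant3\rho N^{1-r},\qquad m'\cdot\theta\leqslant-\rho N.$$

Therefore $(y+m)\cdot u'\leqslant3\rho N^{1-r}-\rho N|\xi'-\xi|<0$.

In both parts $m'$ and $m\cdot u$ have size $O(N)$, so $|m|=O(N)$. □

We can now treat two hidden states.

**Lemma 3.4.** *Let $k=2$ and let $L$ be admissible. Then*

*i. $G_L(n)=O(n^{(d-1)(D-1)})$.*

*ii. $G_L(n)=\Omega(n^{(d-1)(D-1)})$.*

*Proof.* Define

$$J=\tfrac12(s_{00}+s_{11}-s_{01}-s_{10}),\qquad \alpha=s_{00}-s_{01}-J,\qquad \beta=s_{00}-s_{10}-J,$$

and $h_x=t_{1x}-t_{0x}-\alpha-\beta$. After subtracting the score of $0^n$, the score of $\sigma$ is

$$\sum_j\sigma_jh_{\tau_j}-J\cdot|\{j:\sigma_j\ne\sigma_{j+1}\}|+\alpha\sigma_1+\beta\sigma_n.\tag{5}$$

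Here $B=\{J=0,\ h=0\}$, and $B_0$ is cut out of $B$ by $\alpha=\beta=0$. The Neyman model supplies a point of $L$ with $J=1$, $h=0$ and $\alpha=\beta=0$. It also supplies a point with $h=(-1,1,0,\ldots,0)$. So the rational subspace $H=h(L)\subseteq\mathbb R^l$ has dimension $r=D-1$.

i. At a non-regular point $w$, some observation has optimal sequences $\sigma,\sigma'$ whose scores differ as functions on $L$. Split the positions where they disagree into maximal intervals. The score difference is the sum of the changes caused by flipping each interval of $\sigma$ alone. At $w$ these changes are nonpositive and sum to zero, so all of them vanish. At least one is a nonzero function on $L$.

By (5), that function is $m\cdot h+aJ+b\alpha+c\beta$ with integer coefficients, $|m|\leqslant n$ and $|a|,|b|,|c|\leqslant2$. Since $H$ is rational, there are $O(n^r)$ such functions on $L$. Their zero sets cut the $d$-dimensional space $L/(L\cap B_0)$ into $O(n^{r(d-1)})$ regions.

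ii. For an integer $N\geqslant10$, let $U\subset L$ be given by

$$h_0<-\tfrac12,\quad h_1>\tfrac12,\quad |h_x|<2\text{ for all }x,\quad N<J<2N,\quad |\alpha|,|\beta|<N/2.$$

We claim that if $m\in\mathbb Z_{\geqslant0}^l$ and $\sum_x m_x\leqslant n-24N$, then

$$m\cdot h,\qquad m\cdot h-2J,\qquad m\cdot h-(J-\alpha),\qquad m\cdot h-(J-\beta)\tag{6}$$

are walls of $U$.

Suppose that one of them vanishes at $w\in U$, and put $T=m\cdot h$. In the last three cases $4<T<4N$. By Lemma 3.2 there is a word $y$, containing each letter $x$ exactly $m_x$ times, along which the partial sums of $h$ stay in $[0,\max(4,T)]$. Every interval of $y$ therefore has $h$-sum at most $\max(4,T)$. Choose $p,q\geqslant12N$ with $p+q+|y|=n$. Call a maximal run of ones in $\sigma$ an *island*. The score (5) is the sum of the scores that the islands would have alone.

If $T=2J$, take $\tau=0^py0^q$. An island touching neither end scores at most $0$, with equality when it covers exactly $y$. An island touching exactly one end has nonpositive $h$-sum, so it scores less than $N/2-J<0$. The sequence $1^n$ scores less than $-12N+4N+N$. So $0^n$ and $0^p1^{|y|}0^q$ are both optimal.

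If $T=J-\alpha$, take $\tau=y0^{p+q}$. An island touching only the left end scores at most $0$, with equality when it covers exactly $y$. An island touching neither end scores at most $T-2J<0$. Islands touching the right end have negative score, as before. So $0^n$ and $1^{|y|}0^{p+q}$ are both optimal. The case $T=J-\beta$ is symmetric.

If $T=0$, take $\tau=0^py1^q$. Suppose that an island ends at a position $j<n$. If $j\geqslant n-q$, changing all later states to $1$ gains at least $J-|\beta|>0$. If $j<n-q$, deleting the island gains at least $J-|\alpha|-4>0$. So optimal sequences have the form $0^j1^{n-j}$. Among $0<j<n$, the choices $j=p$ and $j=p+|y|$ are best, because the partial sums along $y$ are nonnegative and end at zero. They also beat $j=0$ and $j=n$, because $ph_0<-6N$ and $qh_1>6N$.

In each case the two optimal scores differ by the required function, which proves the claim.

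Now choose $r$ of the functions $h_x$, the last being $h_1$, as coordinates on $H$. Apply Lemma 3.3 to

$$X=\{h\in H:\ h_1=1,\ h_0<-\tfrac12,\ |h_x|<2\text{ for all }x\}.$$

For $h\in X_N$ and $0\leqslant T\leqslant4N$, there is an integer vector $m^*$ of size $O(N)$, with all entries at least $CN$, such that $|m^*\cdot h-T|\leqslant2$. To find it, start with all entries equal to $CN$ and increase entry $0$ or entry $1$.

Adding the vector from Lemma 3.3.i to $m^*$ gives a nonnegative integer vector $m$ of size $O(N)$ with

$$|m\cdot h-T|\leqslant CN^{1-r}.\tag{7}$$

Likewise, taking $T=0$ and using Lemma 3.3.ii gives a nonnegative integer vector of size $O(N)$ that separates $h$ from any chosen other point of $X_N$. Put $N=\lfloor\varepsilon n\rfloor$, with a constant $\varepsilon>0$ so small that the claim applies to all these vectors.

For each $h\in X_N$, take a point of $L$ with this $h$, with $J=0$, and with $\alpha,\beta=O(1)$. Using the first Neyman point, we can move $J$ to $\Omega(N^r)$ values in $(N,2N)$ spaced more than $2CN^{1-r}$ apart. Adding points of $L\cap B$, we can independently move $(\alpha,\beta)$ to $\Omega(N^{r(d-D)})$ allowed values, any two differing by more than $2CN^{1-r}$ in some coordinate. Let $E\subset U$ be the set of all resulting points.

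Points of $E$ with different $h$ are separated by a wall of the first kind in (6). Distinct points with the same $h$ differ by more than $2CN^{1-r}$ in one of $2J$, $J-\alpha$, $J-\beta$. Applying (7), with $T$ midway between the two values, gives a separating wall of the corresponding kind. Lemma 2.3 now yields the exponent

$$r(r-1)+r+r(d-D)=(D-1)(d-1).\qquad\square$$

From here on $k\geqslant3$ and $L$ is admissible. The plan is to build observations along which two optimal hidden sequences stay apart for a long time, while we control the difference of their scores.

Let $\pi$ be a permutation of $\Sigma$ of order $p$, and let $e$ be a real $k\times l$ matrix. A *block* is an observed word $y_1\cdots y_M$ with $p\mid M$. *Track* $c$ is the sequence of states $c,\pi(c),\pi^2(c),\ldots$ at times $0,1,2,\ldots$. Its *gain* on the block is $\sum_{j=1}^M e_{\pi^j(c),y_j}$. For a positive integer $R$, let $w_R=(s,e)$, where $s_{ij}=0$ if $j=\pi(i)$ and $s_{ij}=-2R$ otherwise.

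**Lemma 3.5.** *Let $\pi$ be the cycle $(1\;2\;\cdots\;k-1)$, fixing $0$, if $L=W$, and the identity otherwise. Then $e$ can be chosen so that*

*i. $w_R\in L$ for all $R$.*

*ii. For all states $i\ne j$, some letter $x$ has $e_{ix}>e_{jx}$.*

*iii. For each state $c$, there is a block $P_c$ on which track $c$ gains exactly $1$ more than every other track.*

*Proof.* If $L\ne W$, let $e_{ix}$ be $1$ for $i=x$ and $0$ otherwise, and let $P_c$ be the single letter $c$.

If $L=W$, then $p=k-1$. Put $K=p^2(p+1)$, $e_{i0}=i/K$, $e_{i1}=-i/K$, and $e_{ix}=0$ for $x\geqslant2$. Statements (i) and (ii) are clear.

For (iii), attach to each block over $\{0,1\}$ its vector of gains multiplied by $K$. These vectors form a group, since blocks can be concatenated and complemented. Changing the $j$th letter shows that the group contains $2q_j$, where $q_j=(\pi^j(c))_{c\in\Sigma}$. Let $\chi$ and $\mathbf 1_c$ be the indicator vectors of $\{1,\ldots,p\}$ and $\{c\}$. Then

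$$2(q_1+\cdots+q_p)=p(p+1)\chi,\qquad q_j-q_{j+1}=p\mathbf 1_c-\chi\quad\text{when }\pi^j(c)=p.$$

As $p(p+1)$ is even, the group contains $K\mathbf 1_c$ for every $c\ne0$. It also contains $-K\chi$, which gives $P_0$. □

A *route* through a block $y_1\cdots y_M$ is a sequence of states $\sigma_0\sigma_1\cdots\sigma_M$. Its score is $\sum_{j=1}^M(s_{\sigma_{j-1}\sigma_j}+t_{\sigma_jy_j})$. At each time the route is on exactly one track, and a change of track is a *switch*. At times divisible by $p$, state $c$ lies on track $c$.

Until $R$ is fixed in Lemma 3.8, all implied constants are independent of $R$. Our blocks will consist of copies of the $P_c$, each starting at a time divisible by $p$, together with $O(1)$ other letters. A route *collects* a copy of $P_c$ if it is on track $c$ throughout that copy, including the initial and final times.

For each copy of $P_c$, subtract from every score the common gain of the tracks other than $c$. With this normalization, a route with $q$ switches has score

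$$(\text{number of copies collected})-2Rq+O(q+1)\tag{8}$$

at $w_R$. Indeed, a copy without a switch contributes $1$ if collected and $0$ if not, and at most $q$ copies contain a switch. Note that no route collects both halves of $P_aP_b$ when $a\ne b$.

We now define a directed multigraph $\Gamma$ whose vertices are the ordered pairs of distinct states. An edge from $(a,b)$ to $(a',b')$ is called a *link*. It consists of a block, a first route from $a$ to $a'$, and a second route from $b$ to $b'$. Its *value* is the score of the first route minus that of the second, a linear function on $W$. The value of a walk is the sum of the values of its links. There are three kinds of links.

(a) *Idle links.* For each vertex $(a,b)$ and each word $y$ of length $p$, there is a loop with block $(P_aP_b)^Ry$. Its routes are the tracks $a$ and $b$.

(b) *Switching links.* For distinct $a,b,c$ and each residue $j$ modulo $p$, there is a link from $(a,b)$ to $(a,c)$ with block

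$$(P_aP_b)^{2R}\,P_b^R\;y'y''\;P_c^R\,(P_aP_c)^{2R},$$

where $|y'|\equiv j$ and $|y'y''|\equiv0\pmod p$. Its first route is track $a$. Its second route follows track $b$ to the end of $y'$, and track $c$ afterwards.

To specify $y'$ and $y''$, let $F(i)$ be the gain of track $b$ minus that of track $c$ on the first $i$ letters. By Lemma 3.5.ii we can make every letter of $y'$ increase $F$ and every letter of $y''$ decrease it. We take both words, independently of $R$, so long that each changes $F$ by more than $F$ can vary within one copy of $P_a$, $P_b$ or $P_c$. No whole copy before $y'$ decreases $F$, and no whole copy after $y''$ increases it. So $F$ has a unique maximum, at the end of $y'$.

(c) *Mirrors.* Exchanging the two routes of a link in (a) or (b) gives its mirror, which has the opposite value.

As a graph, $\Gamma$ does not depend on $R$. It is strongly connected, because $k\geqslant3$ and either entry of a vertex can be replaced by any third state. Finally, put $A=P_0^{5R}$.

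**Lemma 3.6.** *There is a constant $C_1$ such that, for every large $R$, the following hold throughout some neighbourhood of $w_R$.*

*i. Each of the two routes of a link is a best route between its end states, and the value of the link has absolute value at most $C_1$.*

*ii. A route through the block of a link, whose pair of end states differs from those of both routes of the link, scores at least $R-C_1$ less than the first route.*

*iii. Every best route through $AA$ between prescribed end states is in state $0$ at the midpoint.*

*iv. The best scores from $0$ to $0$ and from $0$ to $1$ through $AP_1^{2R}$ are within $C_1$ of the best score from $0$ to any state. Likewise, the best scores from $0$ to $0$ and from $1$ to $0$ through $P_1^{2R}A$ are within $C_1$ of the best score from any state to $0$.*

*Proof.* For each $R$ only finitely many routes are involved. So it suffices to prove the statements at $w_R$ with strict inequalities, which we do using (8).

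i and ii. In an idle link the two routes score $R+O(1)$. Other tracks score $O(1)$, and routes with a switch score at most $-R+O(1)$.

In a switching link the two routes score $4R+O(1)$. Tracks other than $a$ score at most $3R+O(1)$. No route collects more than $6R$ copies, so routes with two or more switches score at most $2R+O(1)$.

Consider a route with exactly one switch. Unless the switch is from track $b$ to track $c$, the route collects nothing in $P_b^R$ or nothing in $P_c^R$. It then scores at most $3R+O(1)$. If it switches from $b$ to $c$ just after time $i$, its score is $F(i)$ plus a constant. So the second route of the link is the unique best route of this type.

iii. Let the end states be $i$ and $j$, and let $q\leqslant2$ be the number of them that are nonzero. The route that is on track $0$ at all intermediate times scores $10R-2Rq+O(1)\geqslant6R-O(1)$. Now take a route that is off track $0$ at the midpoint. If it visits track $0$ both earlier and later, it has at least $q+2$ switches and is worse. Otherwise it collects at most $5R$ copies and is again worse.

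iv. In either block, track $0$ scores $5R+O(1)$. So does the route that follows track $0$ along $A$ and track $1$ along $P_1^{2R}$, switching where they meet. Every route with a switch scores at most $7R-2R+O(1)$. □

The next lemma says that closed walks in $\Gamma$ detect every parameter outside $B$.

**Lemma 3.7.** *There are linear functions $v_1,\ldots,v_D$ on $L$, with common kernel $L\cap B$, such that each of $\pm v_1,\ldots,\pm v_D$ is the value on $L$ of a closed walk at $(0,1)$ with $O(1)$ links.*

*Proof.* On $B$, a route through $y_1\cdots y_M$ scores $\beta_{\sigma_M}-\beta_{\sigma_0}+\sum_j\gamma_{y_j}$. Hence the values of closed walks vanish on $B$.

Conversely, suppose that all closed walks have value zero at $w=(s,t)\in L$. We show that $w\in B$, and for this we may subtract points of $B$ from $w$. By strong connectivity, links with the same endpoints have the same value at $w$.

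Compare two idle links at $(a,b)$ that differ only in their last letter. This shows that $t_{ax}-t_{bx}$ does not depend on $x$. After subtracting a point of $B$, we may therefore assume that $t=0$.

The idle links now show that the sum of $s$ over $p$ steps is the same along every track. The space $B$ contains every point with $t=0$ and $s_{ij}=\mu+\lambda_j-\lambda_i$. By choosing $\mu$ we can make the sum of $s$ around each cycle of $\pi$ zero. By then choosing $\lambda$ we can arrange that $s_{i,\pi(i)}=0$ for all $i$.

Put $\kappa(b,c)=s_{b,\pi(c)}$, so that $\kappa(b,b)=0$. The switching link from $(a,b)$ to $(a,c)$ with residue $j$ now has value $-\kappa(\pi^j(b),\pi^j(c))$. Comparing residues, and going from $(a,b)$ to $(a,c)$ and back, we get

$$\kappa(\pi(b),\pi(c))=\kappa(b,c),\qquad \kappa(c,b)=-\kappa(b,c).\tag{9}$$

We claim that $\Delta=\kappa(b,c)+\kappa(c,c')+\kappa(c',b)$ vanishes for all distinct $b,c,c'$.

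- If $k\geqslant4$, choose a fourth state $a$ and use the closed walk $(a,b),(a,c),(a,c'),(a,b)$.
- If $k=3$ and $L=W$, then $\pi$ is a transposition and reverses the triangle. So (9) gives $\Delta=-\Delta$.
- If $k=3$ and $L\ne W$, then $\pi$ is the identity and the original $s$ was symmetric. Its sums around the triangle in the two directions were equal, and subtracting points of $B$ preserves this equality. Again (9) gives $\Delta=-\Delta$.

It follows that $\kappa(b,c)=\nu_c-\nu_b$, where $\nu_c=\kappa(0,c)$. Since $\pi$ fixes $0$, (9) gives $\nu_{\pi(c)}=\nu_c$. Thus $s_{ij}=\nu_j-\nu_i$, and $w\in B$.

So the values of closed walks span the $D$-dimensional space of linear functions on $L$ that vanish on $L\cap B$. Fix a shortest walk from $(0,1)$ to each vertex, and a shortest walk back. Use these to complete each single link, and each single vertex, to a closed walk at $(0,1)$. These closed walks have $O(1)$ links. The value of any closed walk is the sum of the values attached in this way to its links, minus the sum of those attached to its vertices. We may therefore choose $v_1,\ldots,v_D$ among their values.

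To obtain $-v_i$, follow a shortest walk from $(0,1)$ to $(1,0)$, then the mirror of the walk for $v_i$, and then the mirror of the first walk. □

**Lemma 3.8.** *Fix a sufficiently large $R$. There are a nonempty open convex cone $U\subseteq L$, a number $\varepsilon>0$, and linear functions $g,g_i,g_i'$ $(1\leqslant i<k)$ on $L$, all independent of $n$, such that*

*i. On $L\cap B$ we have $g=0$, $g_i=\alpha_0-\alpha_i$ and $g_i'=\beta_0-\beta_i$.*

*ii. If $n$ is large, $m\in\mathbb Z^D$ and $|m|\leqslant\varepsilon n$, then adding $\sum_jm_jv_j$ to any of $g,g_i,g_i'$ gives a wall of $U$.*

*Proof.* Take an open ball $U\subset L$ inside the neighbourhood of Lemma 3.6 and within distance $1$ of $w_R$. There are finitely many routes through the blocks in Lemma 3.6.iv. So we can choose $U$ such that each of the four best scores between states $0$ and $1$ named there is attained by one fixed route throughout $U$. Optimality is unchanged by positive scaling, so at the end we may replace $U$ by its positive multiples.

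Our observations consist of a head, the blocks of a walk in $\Gamma$, and a tail. In the following list, $z$ is an arbitrary nonempty word used as padding.

- An *anchored head* is $zAAP_1^{2R}$. The walk then starts at $(0,1)$.
- A *free head* is the single letter $0$. The walk then starts at $(0,i)$.
- An *anchored tail* is $P_1^{2R}AAz$. The walk then ends at $(0,1)$.
- A *free tail* is empty. The walk then ends at $(0,i)$.

For $w\in U$, let $\phi_c$ be the best score on the head among hidden sequences ending in state $c$. Let $\psi_c$ be the best score of a continuation over the tail from state $c$.

For an anchored head, Lemma 3.6.iii shows that every sequence attaining $\phi_c$ is in state $0$ at the end of $zA$. So $\phi_0$ and $\phi_1$ are attained by sequences that agree on $zA$ and then follow the fixed routes. The symmetric statement holds for an anchored tail. For a free head $\phi_c=t_{c0}=O(1)$, and for a free tail $\psi_c=0$. By these facts and Lemma 3.6.iv, both states of the first vertex of the walk attain $\max\phi$ up to $O(1)$. Both states of the last vertex attain $\max\psi$ up to $O(1)$.

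Let $\sigma$ follow the first routes of the walk and $\sigma'$ the second routes. Extend both over the head and tail as just described.

i. We use three types of observation: both ends anchored, only the head free, and only the tail free. For each type and each $i$, fix a nonempty walk with $O(1)$ links and the required endpoints. Each of these walks visits $(0,1)$. The function $f_{\sigma,\tau}-f_{\sigma',\tau}$ does not depend on the padding or on the choice of $w\in U$. Call it $g$, $g_i$ or $g_i'$ according to the type. The sequences $\sigma$ and $\sigma'$ agree at an anchored end, and have states $0$ and $i$ at a free end. So (1) gives statement (i). Note also that all these functions are $O(1)$ on the ball $U$.

ii. At a visit to $(0,1)$, insert $|m_j|$ copies of the closed walk with value $\operatorname{sign}(m_j)v_j$, for each $j$. This adds $\sum_jm_jv_j$ to the score difference, whatever the order of insertion. If $\varepsilon$ is small in terms of $R$ and $n$ is large, we can choose the padding so that the observation has length exactly $n$.

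Suppose that the score difference vanishes at $w\in U$. Each inserted closed walk has value $O(1)$ at $w$, and the sum of their values is $O(1)$. Order them by Lemma 3.2. Then every stretch of consecutive links in the whole walk has total value at most $C_2$ in absolute value, where $C_2$ is independent of $R$, $m$ and $n$.

It remains to show that $\sigma$ and $\sigma'$ are optimal. Let $\sigma''$ be any hidden sequence. Say that it *misses* a link if its pair of end states on that block differs from those of both routes of the link.

The two states of a vertex are distinct. So along a stretch of links that are not missed, $\sigma''$ agrees with $\sigma$ at all block boundaries, or with $\sigma'$ at all block boundaries. If no link is missed, Lemma 3.6.i and the choice of the extensions show that $\sigma''$ scores no more than $\sigma$ and $\sigma'$, which are tied.

Suppose that $q\geqslant1$ links are missed. The others form at most $q+1$ stretches, and on each of them $\sigma''$ beats $\sigma$ by at most $C_2$. On the head and tail it beats $\sigma$ by at most $O(1)$. On each missed link it loses at least $R-C_1$, by Lemma 3.6.ii. Hence

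$$f_{\sigma'',\tau}(w)-f_{\sigma,\tau}(w)\leqslant O(1)+(q+1)C_2-q(R-C_1).$$

None of the constants depends on $R$. So for large $R$ this is negative for every $q\geqslant1$. □

The main theorem follows by counting the pieces into which these walls cut $U$.

**Theorem 3.9.** *Let $k,l\geqslant2$ and let $L$ be an admissible model. As $n\to\infty$,*

$$G_L(n)=\begin{cases}\Theta\big(n^{(d-1)(D-1)}\big)&\text{if }k=2,\\[2pt] \Theta\big(n^{d(D-1)}\big)&\text{if }k\geqslant3.\end{cases}$$

*In particular, for the unrestricted model $L=W$ the exponent is $l(l+2)$ if $k=2$, and*

$$(k-1)(k+l+1)\big((k-1)(k+l-1)-1\big)\qquad\text{if }k\geqslant3.$$

*Proof.* Lemma 3.4 settles $k=2$, and Proposition 3.1 gives the upper bound for $k\geqslant3$. For the remaining lower bound, take the data of Lemma 3.8. Constants may now depend on $R$.

After changing the sign of $v_D$ if necessary, the cone $U$ contains a point $w^*$ with $v_D(w^*)=1$. Choose a complement of $L\cap B$ in $L$ that contains $w^*$, and identify it with $\mathbb R^D$ by the coordinates $u=(v_1,\ldots,v_D)$. Choose a bounded relatively open neighbourhood $X$ of $w^*$ in $\{u_D=1\}$, and a bounded neighbourhood $Y$ of $0$ in $L\cap B$, with $X+Y\subset U$.

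Apply Lemma 3.3 to $X$ with $r=D$ and $N=\lfloor\varepsilon n/C\rfloor$. The functions $\alpha_0-\alpha_i$ and $\beta_0-\beta_i$ have rank $d-D$ on $L\cap B$. So $Y$ contains a set $Y_N$ of $\Omega(N^{(D-1)(d-D)})$ points, any two of which differ by more than $2CN^{1-D}$ in one of these functions. Put $E=X_N+Y_N$, and take two distinct points $u+z$ and $u'+z'$ of $E$.

Suppose that $u\ne u'$. The function $g$ depends only on the component in $\mathbb R^D$, and it is bounded on $X$. For large $n$, Lemma 3.3.ii gives $m$ with $|m|\leqslant\varepsilon n$ such that the wall $g+\sum_jm_jv_j$ separates the two points.

Suppose that $u=u'$. Then some function $\tilde g$ among the $g_i$ and $g_i'$ differs by more than $2CN^{1-D}$ at the two points. Let $-T$ be the average of its two values, which is bounded. Lemma 3.3.i gives $m$ with $|m|\leqslant\varepsilon n$ such that the wall $\tilde g+\sum_jm_jv_j$ separates them.

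By Lemma 2.3,

$$G_L(n)\geqslant|E|=\Omega\big(N^{D(D-1)+(D-1)(d-D)}\big)=\Omega\big(n^{d(D-1)}\big).$$

The exponents for $L=W$ follow from (2). □

## 4 Discussion and Conclusion

The table compares Theorem 3.9 with Theorem 2.1. We apply the latter with the reduced dimension $d$ in place of the number of parameters, as in [1]. The Jukes–Cantor model is the Neyman model with $k=l=4$. In the Kimura three-parameter model both alphabets are $(\mathbb Z/2)^2$, and $s_{ij}$ and $t_{ix}$ depend only on $i-j$ and $i-x$.

| Model | $(k,l)$ | $d$ | $D$ | Exponent in Theorem 2.1 | True exponent |
|---|---|---|---|---|---|
| Binary Neyman | (2,2) | 2 | 2 | 2 | 1 |
| Unrestricted binary | (2,2) | 5 | 3 | 20 | 8 |
| Gene-finding, two labels | (2,4) | 7 | 5 | 42 | 24 |
| Gene-finding, three labels | (3,4) | 16 | 12 | 240 | 176 |
| Jukes–Cantor | (4,4) | 2 | 2 | 2 | 2 |
| Kimura three-parameter | (4,4) | 6 | 6 | 30 | 30 |

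Dhanjee and Lin traced the gap in the first row to the fact that flipping an interval changes the number of state changes by at most two. Theorem 3.9 shows that, among admissible models, this saving is special to two hidden states. With a third state, one optimal sequence can switch many times while another stays on its track.

A second saving is invisible in the Neyman model. Each of the $d-D$ parameters that act only at the ends of the chain lowers the exponent by $d$. In particular, an admissible model attains the order $n^{d(d-1)}$ exactly when $k\geqslant3$ and $d=D$.

Three questions remain open.

1. We have found orders of growth, not exact formulas. For the binary Neyman model, Theorem 2.2 is still the more precise statement. We do not know whether $G_L(n)$, divided by the power of $n$ in Theorem 3.9, always converges.

2. In the binary Neyman, Jukes–Cantor and Kimura models, rescaling $S$ and $T$ makes their rows sum to one, so that condition does not affect the count. In the unrestricted model it is a real constraint, and we have not determined how many chambers contain stochastic parameters.

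3. For $k=3$, the theorem does not cover proper submodels that contain the Neyman model and allow asymmetric transitions. The upper bound of Proposition 3.1 holds for them, but the triangle argument in Lemma 3.7 need not apply.

## 5 Acknowledgements

The polyhedral description of inference functions is due to Pachter and Sturmfels [4]. The interval-flipping argument in Lemma 3.4.i extends that of Dhanjee and Lin [1, Lemma 3.2.iv]. For the binary symmetric model, the walls $mh=2J$ also appear as phase transitions in the work of Allahverdyan and Galstyan [6]. The idea of producing many hyperplanes from two competing hidden sequences comes from Elizalde and Woods [2], who use extra states and zero entries to keep the sequences apart. The block $AA$ is a barrier of the kind studied by Lember and Koloydenko [7]. Lemma 3.3 is an instance of the classical transference method in Diophantine approximation [3].

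## References

[1] H. Dhanjee and S. Lin, *Counting Gene Finding Functions*, report, May 8, 2007.

[2] S. Elizalde and K. Woods, *Bounds on the Number of Inference Functions of a Graphical Model*, Statistica Sinica, vol. 17, 2007, pp. 1395-1415. arXiv:math/0610233.

[3] J. W. S. Cassels, *An Introduction to Diophantine Approximation*, Cambridge University Press, 1957.

[4] L. Pachter and B. Sturmfels, *Tropical Geometry of Statistical Models*, Proceedings of the National Academy of Sciences, vol. 101, 2004, pp. 16132-16137. arXiv:q-bio/0311009.

[5] L. Pachter and B. Sturmfels, *The Mathematics of Phylogenomics*, SIAM Review, vol. 49, no. 1, 2007, pp. 3-31. arXiv:math/0409132.

[6] A. Allahverdyan and A. Galstyan, *On Maximum a Posteriori Estimation of Hidden Markov Processes*, 2009. arXiv:0906.1980.

[7] J. Lember and A. Koloydenko, *Infinite Viterbi Alignments in the Two State Hidden Markov Models*, 2007. arXiv:0711.0928.
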